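\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bH}{\mathbf{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Step Size Threshold for Escaping All Degenerate Saddle Points with Perturbed Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Noisy gradient methods avoid strict saddle points, while degenerate saddle points are usually left to methods that use third or higher derivatives. We determine when noise alone avoids every saddle point. Let $f$ be real analytic on $\R^n$ and let $x_{k+1}=x_k-\gamma_k(\nabla f(x_k)+\xi_k)$, with standard Gaussian $\xi_k$ and $\gamma_k$ proportional to $(k+1)^{-\alpha}$. If $0<\alpha\le 2/(n+3)$, then almost surely every limit point of a bounded run is a local minimizer. The critical points may be non-isolated and degenerate to any order. For every larger $\alpha\le1$ there is a polynomial on which the method converges to a saddle point with positive probability. With a constant step size $\gamma$, every saddle point is escaped in $o(\gamma^{-(n+3)/2})$ iterations, and this exponent is also sharp. An exponent linear in $n$ is needed even for saddle points that a third-order method detects at once.
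\end{abstract}

\section{Introduction}
We study the unconstrained problem
\begin{equation}\label{prob}
\min_{x\in\R^n}f(x),
\end{equation}
where $f$ is real analytic and possibly nonconvex. Polynomials, sigmoid regression losses and neural networks with analytic activations and losses are of this kind. A local method aims at a local minimizer. Its obstacles are the \emph{saddle points}, by which we mean all other critical points. A saddle point is \emph{strict} if the Hessian has a negative eigenvalue there, and \emph{degenerate} otherwise. Two examples in the variables $(t,y)\in\R\times\R^{n-1}$ are
\begin{equation}\label{examples}
(i)\ \ f=t^{2m}\|y\|^2+\|y\|^{2d}+t^{2d+1};\qquad
(ii)\ \ f=t^3+t^2\|y\|^2+\|y\|^{2n}.
\end{equation}
In both, the origin is the only critical point and is a degenerate saddle point. In (ii) the third derivative reveals a descent direction. In (i) no derivative of order below $2d+1$ does.

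One line of work attacks degenerate saddle points with higher derivatives. Anandkumar and Ge \cite{AG} find third-order critical points in polynomial time and show that the fourth-order problem is NP-hard. Zhu, Han and Jiang \cite{ZHJ}, whose paper is our starting point, make this approach adaptive and implementable. They exhibit degenerate saddle points that stop gradient descent and cubic regularization but not their method AHOM. Related methods appear in \cite{CGT,LK}. Each of them certifies criticality up to a fixed order, so its stopping test accepts the origin in example (i) once $d$ is large.

A second line of work uses noise. Its basic method is perturbed gradient descent (PGD),
\begin{equation}\label{pgd}
x_{k+1}=x_k-\gamma_k\big(\nabla f(x_k)+\xi_k\big),\qquad \xi_k\sim N(0,I)\text{ independent}.
\end{equation}
Since Pemantle \cite{P90} and Brandi\`ere and Duflo \cite{BD}, such iterations are known to avoid strict saddle points; see also \cite{Ben,GHJY,Jin,MHKC}. Convergence to local minimizers is then deduced by assuming that all saddle points are strict. Jin et al.\ \cite{Jin} ask whether simple variants of gradient descent can also escape higher-order saddle points efficiently. Special degenerate traps are treated in \cite{Bra}. In one dimension, escape is known to depend on the balance between the step size and the order of degeneracy \cite{P91,Kar}. The preprint \cite{Hand} considers degenerate saddle points for a different iteration, with noise scaled by the Fisher information.

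In this paper we remove the strict saddle assumption and find the exact price of doing so. For $\gamma_k=\bar\gamma(k+1)^{-\alpha}$ with $0<\alpha\le1$, Theorems \ref{thm:as} and \ref{thm:sharp} give the following equivalence.
\begin{quote}
\emph{PGD has the property that, for every real analytic $f$ on $\R^n$, almost every bounded run has only local minimizers as limit points, if and only if}
\[
\alpha\le\frac{2}{n+3},\qquad\text{that is,}\qquad \sum_k\gamma_k^{(n+3)/2}=\infty .
\]
\end{quote}
Thus a single step size rule handles degeneracy of every order, and it lies outside the classical range $\sum_k\gamma_k^2<\infty$. For a constant step size $\gamma$, the worst-case exponent of $1/\gamma$ in the escape time is exactly $(n+3)/2$ (Theorems \ref{thm:const} and \ref{thm:sharp}). Example (ii) traps PGD whenever $\alpha>8/(n+2)$ (Theorem \ref{thm:third}). Hence no choice of $\alpha$ lets PGD replace a third-order method in all dimensions. The results concern isotropic Gaussian noise, and their constants depend on $f$ in a way that we do not quantify.

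The exponent has a simple meaning. Near a very degenerate saddle point, PGD is a random walk in a flat chamber, which it crosses in about $\gamma^{-2}$ steps. The only exit may be a channel of width $\sqrt\gamma$ in $n-1$ directions, and finding it costs a further factor $\gamma^{-(n-1)/2}$. Physicists call this an entropy barrier \cite{Zw}.

The closest earlier estimates are for the Langevin diffusion, which is reversible. Holley, Kusuoka and Stroock \cite{HKS} determine its spectral gap up to a dimension-dependent power of the temperature, and Lemma \ref{lem:tube} below is a sharp form of their path argument. Nonquadratic saddles of the diffusion are studied in \cite{BG}. For discrete iterations, hitting times are bounded through Cheeger constants in \cite{ZLC}, and the long-run distribution is described on the exponential scale in \cite{AIMM}.

The main difficulty here is that \eqref{pgd} is not reversible. The defect is about $\gamma^2$ per step, and it has $\gamma^{-(n+3)/2}$ steps in which to accumulate. We show by resolution of singularities that the Gibbs measure splits into a bounded number of well-connected pieces. We then truncate the occupation density of the iterates at a height that avoids all these pieces, so that the defect can be absorbed. Applying resolution to Gibbs measures is familiar from Watanabe \cite{Wat}, and truncation is classical for Green functions \cite{GW}.

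Section \ref{sec:pre} collects facts about analytic functions. Section \ref{sec:alg} describes the method, and Section \ref{sec:anl} proves the upper bounds. Section \ref{sec:ex} analyzes the examples \eqref{examples}.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $|A|$ for Lebesgue measure, $u_+=\max\{u,0\}$, and $u^a=\prod_j u_j^{a_j}$. For a compact set $K$, its closed $r$-neighborhood is $K_r$. The positive constants $C$ and $c$ may change from line to line and depend only on $f$ and $K$. All estimates are for sufficiently small $\gamma>0$, and
\[
\ell=\log(1/\gamma).
\]
For a finite measure $\mu$, let $\Var_\mu(g)=\min_{z\in\R}\int(g-z)^2d\mu$. The \emph{Poincar\'e constant} of $\mu$ is the least $P$ with $\Var_\mu(g)\le P\int\|\nabla g\|^2d\mu$ for all bounded Lipschitz $g$.

\begin{lemma}[\cite{Bob}]\label{lem:bob}
The Poincar\'e constant of a log-concave probability measure $\mu$ is at most a universal constant times $\min_{s_0}\int\|s-s_0\|^2d\mu(s)$. In particular, for Lebesgue measure on a convex body it is at most a universal constant times the squared diameter.
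\end{lemma}

\subsection{Analyticity Assumption}
Our only assumption is that $f:\R^n\to\R$ is real analytic and not constant. For constant $f$, every point solves \eqref{prob}. We use three classical facts.

\begin{lemma}\label{lem:an}
Let $K$ be compact.
\begin{enumerate}[(i)]
\item \emph{(\L ojasiewicz \cite{Loj}.)} There are a finite set $\mathcal V\subset\R$ and $\theta\in(0,1)$ such that $\dist(f(x),\mathcal V)^\theta\le C\|\nabla f(x)\|$ on $K_1$.
\item \emph{(\cite[Corollary 2.7 and Theorem 6.10]{BM}.)} The set of critical points in a closed ball has finitely many connected components. In each of them, any two points are joined by a path of uniformly bounded length.
\item \emph{(Hironaka \cite{Hir}; see \cite[Theorem 2.3]{Wat}.)} Up to a null set, $K$ is covered by the images of finitely many analytic maps $\phi:[0,1]^n\to\R^n$, injective on $(0,1)^n$, such that
\[
f(\phi(u))=v_0\pm\lambda u^a,\qquad c\,u^{a'}\le|\det\nabla\phi(u)|\le C\,u^{a'}.
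\]
Here $v_0\in\R$, $\lambda>0$, the sign, and the nonnegative integer vectors $a\ne0$ and $a'$ depend on $\phi$.
\end{enumerate}
\end{lemma}

Parts (i) and (iii) follow from their local versions by compactness. For (iii), resolve $f-f(z)$ near each $z\in K$. The resolution map is proper, so finitely many coordinate cubes cover the preimage of a neighborhood of $z$. Split each cube into orthants and rescale.

We will need the set where the gradient is small,
\[
G=\{x\in K:\|\nabla f(x)\|\le\gamma^{1/4}\}.
\]
There is $b\in(0,1/16]$, depending only on $f$ and $K$, such that
\begin{equation}\label{G}
\dist(f(x),\mathcal V)\le C\gamma^{1/4}\ \text{ on }G,\qquad |G|\le C\gamma^{4b}.
\end{equation}
The first bound follows from (i). The second then follows from (iii), because the set of $u\in[0,1]^n$ for which $u^a$ lies in a given interval of length $\varepsilon$ has measure at most $C\varepsilon^c$.

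\subsection{Saddle Points and Stable Components}
Following \cite{AG,ZHJ}, a critical point $x$ is \emph{third-order critical} if $\nabla^2f(x)\succeq0$ and $\nabla^3f(x)(u,u,u)=0$ for all $u$ in the kernel of $\nabla^2f(x)$. Our target is stronger than criticality of any order.

\begin{definition}
A connected component of $\{x:\nabla f(x)=0\}$ is \emph{stable} if it is compact and all of its points are local minimizers of $f$.
\end{definition}

By Lemma \ref{lem:an}(ii), only finitely many components meet a bounded set. Also, any two points of a component are joined in it by a path of finite length, so $f$ is constant on each component.

\begin{lemma}\label{lem:path}
Let $K$ be compact and meet no stable component. There are $r\in(0,1/2]$ and $\Lambda$ with the following property. For every $x\in K$ and $\varepsilon>0$, there is a path in $K_r$ of length at most $\Lambda$, from $x$ to a point at distance $r$ from $K$, along which $f\le f(x)+\varepsilon$.
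\end{lemma}

\begin{proof}
Choose $r$ so that $K_r$ meets no stable component. In each of the finitely many components that meet $K_r$, mark a point that is a saddle point or lies outside $K_r$. By Lemma \ref{lem:an}(ii), every critical point in $K_r$ is joined within its component to the marked point by a path of bounded length.

We stop the following construction as soon as it reaches distance $r$ from $K$. Follow the gradient flow from $x$. Inside $K_r$ its length is at most $C\int_{f(K_r)}\dist(v,\mathcal V)^{-\theta}dv\le C$, so if it is not stopped it converges to a critical point. Continue to the marked saddle point. From there, move along a short segment, on which $f$ rises by at most $\varepsilon$, to a point with a strictly smaller value. Then repeat. Successive rounds visit strictly decreasing values in the finite set $\mathcal V$, so the number of rounds is bounded.
\end{proof}

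\section{Perturbed Gradient Descent (PGD)}\label{sec:alg}
\subsection{A Single Iteration}
Fix a compact set $K$, a level $v\in\R$, and step sizes $\gamma_k\in[\gamma/2,\gamma]$ with $\gamma_0=\gamma$. No constant below depends on $v$. The transition density of \eqref{pgd} is
\[
p_k(x,y)=(2\pi\gamma_k^2)^{-n/2}\exp\Big(-\frac{\|y-x+\gamma_k\nabla f(x)\|^2}{2\gamma_k^2}\Big)\le\gamma^{-n}.
\]
Put $U(x,y)=2(f(x)-v)+\langle\nabla f(x),y-x\rangle$ and $\bar U=\frac12(U(x,y)+U(y,x))$. Define a weight and a symmetric kernel by
\[
w_k(x)=\exp\Big(-\frac{2(f(x)-v)}{\gamma_k}+\frac{\|\nabla f(x)\|^2}{2}\Big),\quad
Q_k(x,y)=(2\pi\gamma_k^2)^{-n/2}\exp\Big(-\frac{\|x-y\|^2}{2\gamma_k^2}-\frac{\bar U}{\gamma_k}\Big).
\]
Write $w=w_0$, $Q=Q_0$ and $\cP=\{(x,y)\in K_1\times K_1:\|x-y\|\le\gamma\ell\}$. Call $g$ \emph{admissible} if it is bounded, measurable and zero outside $K$. Its \emph{energy} is
\[
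\cE(g)=\iint_{\cP}Q\,(Dg)^2\,dx\,dy,\qquad\text{where }Dg=g(x)-g(y).
\]
Let $\tilde g$ be the convolution of $g$ with a fixed smooth probability density, rescaled to be supported in the ball of radius $\gamma$.

\begin{lemma}\label{lem:step}
The following hold.
\begin{enumerate}[(i)]
\item On $\cP$ we have $w_k(x)p_k(x,y)=Q_k(x,y)\big(1+O(\gamma^2\ell^3)\big)$. In particular $\int_{\{y:(x,y)\in\cP\}}Q(x,y)\,dy\le2w(x)$.
\item For admissible $g$ we have $\int\big((g-\tilde g)^2+\gamma^2\|\nabla\tilde g\|^2\big)w\,dx\le C\cE(g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the square shows that $w_k(x)p_k(x,y)$ is given by the formula for $Q_k$ with $U(x,y)$ in place of $\bar U$. By the trapezoidal rule,
\[
U(x,y)-U(y,x)=2(f(x)-f(y))+\langle\nabla f(x)+\nabla f(y),y-x\rangle=O(\|x-y\|^3).
\]
This proves (i). For (ii), the Cauchy--Schwarz inequality gives
\[
(g-\tilde g)^2(x)+\gamma^2\|\nabla\tilde g(x)\|^2\le C\gamma^{-n}\int_{\|y-x\|\le\gamma}(Dg)^2dy .
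\]
Both sides vanish outside $K_\gamma$. By (i), $Q(x,y)\ge c\gamma^{-n}w(x)$ when $x\in K_\gamma$ and $\|x-y\|\le\gamma$.
\end{proof}

\subsection{The PGD Algorithm}
The method starts from any $x_0$ and repeats \eqref{pgd} with one of two rules:
\[
\text{\emph{constant:} }\gamma_k=\gamma;\qquad
\text{\emph{decreasing:} }\gamma_k=\bar\gamma(k+1)^{-\alpha},\quad\bar\gamma>0,\ 0<\alpha\le1 .
\]
Noise with covariance $\sigma^2I$ is covered by replacing $f$ with $f/\sigma$ and $\gamma_k$ with $\sigma\gamma_k$. The next result is standard in stochastic approximation. It applies because the noise is sub-Gaussian and $f$ has finitely many critical values on each bounded set.

\begin{lemma}[{\cite[Propositions 4.1, 4.4, 6.4 and Theorem 5.7]{Ben}}]\label{lem:ben}
Under the decreasing rule, almost surely, if $(x_k)$ is bounded then its limit points form a compact connected set of critical points.
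\end{lemma}

\section{Iteration Complexity Analysis of PGD}\label{sec:anl}
Throughout this section $K$ is compact and meets no stable component. We begin with two inequalities for the energy. The first says that the weight $w$ consists of boundedly many pieces without internal bottlenecks.

\begin{lemma}\label{lem:wells}
There are probability measures $\nu_1,\dots,\nu_M$, with $M$ independent of $\gamma$ and $v$, such that every admissible $g$ with $\nu_i(g\ne0)\le1/2$ for all $i$ satisfies
\[
\int g^2w\,dx\le C\gamma^{-2}\ell^2\,\cE(g).
\]
\end{lemma}

\begin{proof}
Let $\phi$ be one of the $M$ maps in Lemma \ref{lem:an}(iii). The map $s\mapsto\phi(e^{-s_1},\dots,e^{-s_n})$ is Lipschitz on $\R^n_+$. Up to bounded factors, it transports a multiple of the measure $e^{-V(s)}ds$ to the restriction $\mu$ of $w\,dx$ to the image of $\phi$, where
\[
V(s)=\langle a'+\mathbf 1,s\rangle\pm Be^{-\langle a,s\rangle},\qquad B=2\lambda/\gamma .
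\]
We claim that $e^{-V}ds$ has Poincar\'e constant at most $C\ell^2$.

With the plus sign, $V$ is convex and $e^{-V(s)}\le e^{-\|s\|}$. The region $\langle a,s\rangle\ge\log B$ has mass at least $\gamma^C$. Hence the normalized measure has second moment at most $C\ell^2$, and Lemma \ref{lem:bob} applies.

With the minus sign, the coordinates with $a_j=0$ are independent exponential variables. The Poincar\'e constant of a product is the largest constant of its factors, so we may discard these coordinates. Let $n'$ coordinates remain, all with $a_j\ge1$. For a unit vector $\omega\ge0$, the radial density $h(r)=r^{n'-1}e^{-V(r\omega)}$ satisfies
\[
h'(r)/h(r)\le n/r-1-Be^{-r\|a\|}\le-1/2\qquad\text{for }r\ge r_0:=ne^{2n\|a\|}/B .
\]
To see this, consider $r\le2n$ and $r\ge2n$ separately. If $u$ is bounded and Lipschitz with $u(r_0)=0$, then on $[r_0,\infty)$ we have $\int u^2h\le-2\int u^2h'=4\int uu'h$. Therefore
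\begin{equation}\label{hardy}
\int u^2h\le16\int(u')^2h .
\end{equation}
On the convex set $S=\{s\ge0:\|s\|\le2r_0\}$, the function $V$ varies by at most $C$. After subtracting a constant from a given function $u$ on the orthant, we thus have $\int_Su^2e^{-V}\le Cr_0^2\int_S\|\nabla u\|^2e^{-V}$. Now apply \eqref{hardy} along rays to $u(s)\min\{1,(\|s\|/r_0-1)_+\}$. This gives $\int u^2e^{-V}\le C\int\|\nabla u\|^2e^{-V}$ and proves the claim.

It follows that $\mu$ has Poincar\'e constant at most $C\ell^2$. Let $\nu$ be its normalization. If $\nu(g\ne0)\le1/2$, then $(\int g\,d\nu)^2\le\frac12\int g^2d\nu$. By Lemma \ref{lem:step}(ii),
\[
\int g^2d\mu\le2\Var_\mu(g)\le4\Var_\mu(\tilde g)+4\int(g-\tilde g)^2d\mu\le C\gamma^{-2}\ell^2\cE(g).
\]
Summing over the $M$ maps completes the proof.
\end{proof}

The second inequality says that there is always an exit of width $\sqrt\gamma$. It produces the exponent $(n+3)/2$.

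\begin{lemma}\label{lem:tube}
For every measurable $A\subset K\cap\{f\le v\}$ and every admissible $g$,
\[
\int_Ag^2dx\le C\big(|A|\gamma^{-(n+3)/2}+\gamma^{-1}\big)\cE(g).
\]
\end{lemma}

\begin{proof}
Take $r$ from Lemma \ref{lem:path}, and let $L$ bound $\|\nabla^2f\|$ on $K_1$. Let $\mathcal N$ be a maximal $\sqrt\gamma$-separated subset of $K_r\cap\{f\le v+\gamma\}$. For $z\in\mathcal N$ define the convex set
\[
B_z=\Big\{y:\ \|y-z\|\le4\sqrt\gamma,\ \ f(y)+\tfrac L2\|y-z\|^2\le v+(1+9L)\gamma\Big\}.
\]
Let $g_z$ be the mean of $\tilde g$ on $B_z$, and put $E_z=\int_{B_z}\|\nabla\tilde g\|^2$. The sets $B_z$ have bounded overlap, and $w\ge c$ on them. Lemmas \ref{lem:step}(ii) and \ref{lem:bob} give
\begin{equation}\label{local}
\sum_zE_z\le C\gamma^{-2}\cE(g),\qquad\int_{B_z}(\tilde g-g_z)^2\le C\gamma E_z .
\end{equation}
On the half-ball $\{y:\|y-z\|\le\sqrt\gamma,\ \langle\nabla f(z),y-z\rangle\le0\}$ we have $f\le v+(1+L/2)\gamma$. If $\|z-z'\|\le3\sqrt\gamma$, this half-ball lies in $B_z\cap B_{z'}$, and hence
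\[
(g_z-g_{z'})^2\le C\gamma^{1-n/2}(E_z+E_{z'}).
\]

For $x\in A$, let $z(x)$ be a nearest point of $\mathcal N$, so that $x\in B_{z(x)}$. Take the path of Lemma \ref{lem:path} with $\varepsilon=\gamma$. Sample it at spacing $\sqrt\gamma$, move the samples to nearest points of $\mathcal N$, and erase loops. This gives a chain of at most $C\gamma^{-1/2}$ distinct points, starting at $z(x)$, with steps of length at most $3\sqrt\gamma$. At its last point $z$ we have $g_z=0$, since $B_z$ misses $K_\gamma$. By the Cauchy--Schwarz inequality,
\[
g_{z(x)}^2\le C\gamma^{-1/2}\gamma^{1-n/2}\sum_zE_z\le C\gamma^{-(n+3)/2}\cE(g).
\]
Finally write $g=(g-\tilde g)+(\tilde g-g_{z(x)})+g_{z(x)}$ on $A$, and use Lemma \ref{lem:step}(ii) and \eqref{local}.
\end{proof}

We now treat both step size rules together. With $b$ from \eqref{G}, consider a block of iterations with
\begin{equation}\label{block}
N=\big\lceil\gamma^{-(n+3)/2+2b}\big\rceil,\qquad
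\gamma_k=\gamma(1+\delta k/N)^{-\alpha}\quad(0\le k\le N),\qquad0\le\delta\le\gamma^b .
\end{equation}

\begin{definition}
Let $x_0\in K$. Let $\zeta$ be the first $k\ge1$ such that $x_k\notin K$ or $\|x_k-x_{k-1}\|>\gamma\ell$. For $k\geq1$, let $\rho_k$ be the density of $x_k$ on the event $\{\zeta>k\}$. The occupation density and its weighted version are
\[
\rho=\sum_{k=1}^N\rho_k,\qquad H=\sum_{k=1}^N\rho_k/w_k .
\]
\end{definition}

These functions vanish outside $K$. Moreover $\rho_k\le\gamma^{-n}$, $\int\rho_k\le1$, and
\begin{equation}\label{forward}
\rho_{k+1}(y)=\int_{\|x-y\|\le\gamma\ell}\rho_k(x)p_k(x,y)\,dx\qquad(y\in K).
\end{equation}
The next lemma is the central estimate. For a reversible chain with constant steps it would follow by testing \eqref{forward} against one truncation of $H$.

\begin{lemma}\label{lem:key}
For every $\tau\in[1,N\gamma^{-n}]$ there is an admissible $g$ that equals $1$ on $\{H\ge2\tau\}$ and satisfies $\cE(g)\le C/\tau$.
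\end{lemma}

\begin{proof}
Put $\eta=\gamma^{b/8}$ and $\Sigma=H(x)+H(y)$.

\emph{Step 1: the relevant pairs.} Call a point of $K_1$ \emph{low} if $f<v-\gamma\ell^2$ there, and \emph{high} if $f>v+\gamma\ell^2$. At low points $w_k\ge e^{2\ell^2}$, so $H<1$. At high points $w_k\le Ce^{-2\ell^2}$, which is smaller than any power of $\gamma$. Let $\cM\subset\cP$ consist of the pairs that are neither both low nor both high. Since $|Df|\le C\gamma\ell$ on $\cP$, both points of a pair in $\cM$ satisfy $|f-v|\le2\gamma\ell^2$. Thus $|\bar U|\le C\gamma\ell^2$ on $\cM$, and $w\le2w_k$ at both points.

\emph{Step 2: the flux is almost a gradient.} To handle the dependence on $k$, we record all moments in time. In the Hilbert space of square-summable sequences put
\[
e_k=\Big(1,\ \frac k{2N},\ \Big(\frac k{2N}\Big)^2,\dots\Big),\qquad
\bH=\sum_{k=1}^N\frac{\rho_k}{w_k}\,e_k ,
\]
\[
\mathbf F(x,y)=\sum_{k=1}^N\big[\rho_k(x)p_k(x,y)-\rho_k(y)p_k(y,x)\big]e_k .
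\]
Then $\langle e_0,\bH\rangle=H$ and $\|\bH\|\le2H$. For a fixed pair in $\cM$ we have $Q_k/Q=\Psi(k/(2N))$, where
\[
\Psi(z)=\kappa^n\exp\Big(-(\kappa^2-1)\frac{\|x-y\|^2}{2\gamma^2}-(\kappa-1)\frac{\bar U}{\gamma}\Big),\qquad\kappa=(1+2\delta z)^\alpha .
\]
On the complex disc $|z|\le2$ this function is holomorphic and $|\Psi-1|\le C\delta\ell^2$. By Cauchy's estimates, the Taylor coefficients of $\Psi-1$ have absolute sum at most $C\delta\ell^2\le\eta^4$.

The left shift $\mathsf S$ has norm one and satisfies $\mathsf Se_k=\frac k{2N}e_k$. Consequently
\[
\sum_{k=1}^NQ_k\,D(\rho_k/w_k)\,e_k=Q\,\Psi(\mathsf S)D\bH,\qquad\|\Psi(\mathsf S)-I\|\le\eta^4 .
\]
Together with Lemma \ref{lem:step}(i), this gives on $\cM$
\begin{equation}\label{flux}
\mathbf F=Q\,(D\bH+\mathbf R),\qquad\|\mathbf R\|\le\eta^4\|D\bH\|+\gamma^{3/2}\Sigma .
\end{equation}

\emph{Step 3: choice of the truncation.} Take $M+1$ disjoint open intervals of length $\tau/(M+1)$ in $[\tau,2\tau]$. For each $i$, at most one of them satisfies $\nu_i(H\in I)>1/2$. So one of them, $I_*$, satisfies $\nu_i(H\in I_*)\le1/2$ for all $i$.

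Put $J'=\lceil4(n+3)/b\rceil$ and $J=4J'+1$. Let $I_1\subset\dots\subset I_J=I_*$ be concentric open intervals with $|I_j|=j|I_*|/J$. Let $\chi_j$ equal $1$ on $I_j$, vanish outside $I_{j+1}$, and be linear in between. Its Lipschitz constant is at most $C/\tau$. Define
\[
H_j=|I_j\cap[0,H]|,\qquad
Y_j=DH\,DH_j+\eta^2\|D\bH\|^2\,\mathbf 1\{H(x),H(y)\in I_j\},\qquad
X_j=\iint_{\cM}QY_j .
\]
Note that $Y_j\ge(DH_j)^2$ and that $Y_j$ increases with $j$. Low pairs contribute nothing to $\cE(H_j)$, and high pairs contribute at most $C\tau^2e^{-2\ell^2}\le1$. Also $Y_J\le C\tau\Sigma$, and $\iint_{\cM}Q\Sigma\le CN$ by Step 1 and Lemma \ref{lem:step}(i). Hence
\begin{equation}\label{start}
\cE(H_j)\le X_j+1,\qquad X_J\le C\tau N .
\end{equation}
By the choice of $I_*$, Lemma \ref{lem:wells} applies to $\chi_j(H)$. Since $|D\chi_j(H)|\le C|DH_{j+1}|/\tau$, it gives
\begin{equation}\label{mass}
\tau^2\int_{\{H\in I_j\}}w\,dx\le C\gamma^{-2}\ell^2(X_{j+1}+1).
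\end{equation}

\emph{Step 4: the test function.} Fix $j\le J-4$, and put
\[
\Phi=H_{j+2}\,e_0+\eta^2\chi_j(H)\bH,\qquad\varphi_k=\langle e_k,\Phi\rangle .
\]
Then $\|\Phi\|\le C\tau$, and $\Phi=0$ where $H\le\tau$. Where $\chi_j(H)\ne0$ we have $H_{j+2}\le|I_{j+2}|-c\tau$, and the second term of $\varphi_k$ is at most $8\eta^2\tau$. Therefore $0\le\varphi_k\le|I_{j+2}|$, with equality on the right where $H\ge2\tau$. By \eqref{forward} and summation by parts,
\[
\sum_{k=1}^N\iint_{\cP}\rho_k(x)p_k(x,y)\,D\varphi_k\le\sum_{k=1}^N\int(\rho_k-\rho_{k+1})\varphi_k\le C\tau ,
\]
where we used $\int\rho_k\le1$ and $\sum_{k<N}\|e_{k+1}-e_k\|\le1$.

Low pairs contribute zero to the left side. For a high pair, either $H(x)\ge2\tau$ and $D\varphi_k\ge0$, or $\rho_k(x)\le2\tau w_k(x)$. So high pairs contribute at least $-CN\tau^2e^{-2\ell^2}\ge-1$. Symmetrizing over $\cM$ and using \eqref{flux}, we obtain
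\begin{equation}\label{test}
\iint_{\cM}Q\,\langle D\bH+\mathbf R,D\Phi\rangle\le C\tau .
\end{equation}

\emph{Step 5: absorbing the errors.} We claim that on $\cM$
\begin{equation}\label{point}
\langle D\bH+\mathbf R,D\Phi\rangle\ge Y_j-C\eta Y_{j+3}-C\gamma^{5/2}\tau^2\,\mathbf 1\{H(x)\in I_{j+3}\}.
\end{equation}
There are three cases.
\begin{enumerate}
\item The segment between $H(x)$ and $H(y)$ misses $I_{j+2}$. Then $D\Phi=0$ and $Y_j=0$.
\item Both values lie in $I_{j+3}$. Then $Y_{j+3}=(DH)^2+\eta^2\|D\bH\|^2$. The vector $D(\chi_j(H)\bH)$ differs from $\chi_j(H(x))D\bH$ by at most $C|DH|$ in norm. Thus
\[
\langle D\bH,D\Phi\rangle\ge Y_j-C\eta^2\|D\bH\|\,|DH|\ge Y_j-C\eta Y_{j+3}.
\]
Also $\|D\Phi\|\le C\|D\bH\|$ and $\Sigma\le4\tau$. By \eqref{flux},
\[
|\langle\mathbf R,D\Phi\rangle|\le C\eta^4\|D\bH\|^2+C\eta^{-4}\gamma^3\tau^2\le C\eta Y_{j+3}+C\gamma^{5/2}\tau^2 .
\]
\item The segment meets $I_{j+2}$ and has an endpoint outside $I_{j+3}$. Then $|DH|\ge|DH_{j+3}|\ge c\tau$ and $\Sigma\le4\tau+|DH|\le C|DH|$. Hence $Y_{j+3}\ge c\tau\Sigma$. The left side of \eqref{point} equals $DH\,DH_{j+2}+O(\eta^2\tau\Sigma)$, and $DH\,DH_{j+2}\ge Y_j$.
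\end{enumerate}
Inserting \eqref{point} into \eqref{test} and using \eqref{mass} gives
\[
X_j\le C\tau+C\eta X_{j+3}+C\gamma^{1/2}\ell^2(X_{j+4}+1)\le C\tau+C\eta X_{j+4}.
\]
We iterate this $J'$ times. Since $\eta^{J'}N\le1$, \eqref{start} yields $X_1\le C\tau$. The function $g=H_1/|I_1|$ has the required properties.
\end{proof}

\begin{prop}\label{prop:exit}
For the block \eqref{block} and every $x_0\in K$,
\[
\Pp(x_1,\dots,x_N\in K)\le C\ell\gamma^{2b}.
\]
\end{prop}

\begin{proof}
We first bound the time spent in $G$. Let $A=G\cap\{v-\gamma<f\le v\}$. On $A$ we have $w_k\le C_1$ for a constant $C_1\ge1$, so $\rho\le C_1H$. Lemmas \ref{lem:key} and \ref{lem:tube} show that, for $1\le\tau\le N\gamma^{-n}$,
\[
|\{x\in A:\rho(x)\ge2C_1\tau\}|\le C\big(|A|\gamma^{-(n+3)/2}+\gamma^{-1}\big)/\tau .
\]
Since $\rho\le N\gamma^{-n}$, integration in $\tau$ gives $\int_A\rho\le C\ell(|A|\gamma^{-(n+3)/2}+\gamma^{-1})$. By \eqref{G}, the set $G$ is a disjoint union of at most $C\gamma^{-3/4}$ such sets $A$, with different levels $v$. As $b\le1/16$ and $n\ge1$,
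\[
\int_G\rho\le C\ell\big(\gamma^{4b-(n+3)/2}+\gamma^{-7/4}\big)\le C\ell\gamma^{2b}N .
\]

Outside $G$ the objective decreases. A step from $K$ is longer than $\gamma\ell$ with probability at most $e^{-c\ell^2}$. So for $x\in K$, Taylor's formula gives
\[
\E\big[(f(x_{k+1})-f(x_k))\mathbf 1\{\|x_{k+1}-x_k\|\le\gamma\ell\}\,\big|\,x_k=x\big]\le-\tfrac\gamma2\|\nabla f(x)\|^2+C\gamma^2 .
\]
The sum of these increments over $1\le k\le\min\{N,\zeta-1\}$ is a difference of two values of $f$ on $K_1$. Hence $\gamma^{3/2}\int_{K\setminus G}\rho\le C+C\gamma^2N$, and therefore $\int_{K\setminus G}\rho\le C\gamma^{2b}N$.

Finally $N\,\Pp(\zeta>N)\le\int\rho$, and a long step from $K$ occurs in the block with probability at most $Ne^{-c\ell^2}$.
\end{proof}

The two main results follow.

\begin{theorem}\label{thm:const}
Let $f$ be real analytic and nonconstant, and let $K$ be a compact set that meets no stable component. There is $b>0$ such that, for every sufficiently small constant step size $\gamma$ and every $x_0$,
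\[
\E\min\{k:x_k\notin K\}\le3\,\gamma^{-(n+3)/2+2b}.
\]
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:exit} with $\delta=0$. Each block of $N$ iterations leaves $K$ with conditional probability at least $1/2$, so the expectation is at most $2N$.
\end{proof}

\begin{theorem}\label{thm:as}
Let $f$ be real analytic and nonconstant, and let $\gamma_k=\bar\gamma(k+1)^{-\alpha}$ with $0<\alpha\le2/(n+3)$. Almost surely, if $(x_k)$ is bounded then all its limit points lie in one stable component. In particular, all of them are local minimizers of $f$.
\end{theorem}

\begin{proof}
The union $\mathcal S$ of the stable components is closed. Put $K^{(j)}=\{x:\|x\|\le j,\ \dist(x,\mathcal S)\ge1/j\}$. By Lemma \ref{lem:ben}, almost every bounded run that violates the conclusion eventually stays in some $K^{(j)}$. It therefore suffices to show, for fixed $j$ and $k_1$, that the event $\{x_k\in K^{(j)}\text{ for all }k\ge k_1\}$ has probability zero.

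Start a block at a time $k_0\ge k_1$, with $\gamma=\gamma_{k_0}$. Its step sizes have the form \eqref{block} with $\delta=N/(k_0+1)$. Since $k_0+1=(\bar\gamma/\gamma)^{1/\alpha}\ge(\bar\gamma/\gamma)^{(n+3)/2}$, we have $\delta=O(\gamma^{2b})$, so $\delta\le\gamma^b$ for large $k_0$. By Proposition \ref{prop:exit} and the Markov property, the event has probability at most $C\ell\gamma^{2b}$. Now let $k_0\to\infty$.
\end{proof}

Boundedness is automatic when $\nabla f(x)-\lambda x$ is bounded for some $\lambda>0$. Indeed, the Gaussian sequence $z_{k+1}=(1-\lambda\gamma_k)z_k-\gamma_k\xi_k$, $z_0=0$, has variance $O(\gamma_k)$ and tends to zero almost surely. For large $k$ we also have $\|x_{k+1}-z_{k+1}\|\le(1-\lambda\gamma_k)\|x_k-z_k\|+C\gamma_k$. This covers the regularized nonconvex logistic regression problem tested in \cite{ZHJ}. For every data set, PGD with $\alpha\le2/(n+3)$ approaches the set of its local minimizers almost surely.

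\section{Worst-Case Examples}\label{sec:ex}
We now show that the exponents cannot be improved. In this section
\[
x'=x-\gamma(\nabla f(x)+\xi),
\]
where $\xi$ is a standard Gaussian vector conditioned on $\|\xi\|\le\ell$. It has mean zero and covariance $(1-O(\gamma))I$. The \emph{drift} of a function $Z$ at $x$ is $\E Z(x')-Z(x)$.

\begin{lemma}\label{lem:trap}
Suppose that the origin is the only critical point of $f$. For small $\gamma$, let $Z_\gamma:\R^n\to[0,\infty]$ be such that $\{Z_\gamma<1\}$ lies in the unit ball and $\{Z_\gamma<1/2\}$ has positive measure. Suppose that for small $\gamma=\gamma_k$,
\begin{equation}\label{lyap}
\E Z_{\gamma_{k+1}}(x')\le Z_{\gamma_k}(x)+C\gamma_k^\beta\qquad\text{whenever }Z_{\gamma_k}(x)<1 .
\end{equation}
Under the constant rule, PGD leaves the unit ball within $T$ iterations with probability at most $Z_\gamma(x_0)+CT\gamma^\beta$. Under the decreasing rule with $\alpha\beta>1$, it converges to the origin with positive probability from every $x_0$.
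\end{lemma}

\begin{proof}
Replacing $\xi_k$ by its conditioned version changes iteration $k$ with probability at most $\gamma_k^\beta$. Start at a time $k_0$ and stop when $Z_{\gamma_k}(x_k)\ge1$. By \eqref{lyap} and Markov's inequality, the conditional probability of stopping by time $k_1$ is at most
\[
Z_{\gamma_{k_0}}(x_{k_0})+C\sum_{k_0\le k<k_1}\gamma_k^\beta .
\]
This proves the first claim. For the second, choose $k_0$ so that the last term is below $1/4$ for all $k_1$. The density of $x_{k_0}$ is positive everywhere, so the run is bounded with positive probability. Now apply Lemma \ref{lem:ben}.
\end{proof}

We record the expansions needed to verify \eqref{lyap}. Let $\psi$ be a quadratic polynomial, $\|x\|\le1$, and $\Delta=\psi(x')-\psi(x)$. Then $\E|\Delta|^j=O(\gamma^j)$, and
\begin{equation}\label{mom}
\begin{aligned}
\E\Delta&=-\gamma\langle\nabla f,\nabla\psi\rangle+\tfrac12\gamma^2\tr\nabla^2\psi+O(\gamma^2\|\nabla f\|^2+\gamma^3),\\
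\E\Delta^2&=\gamma^2\|\nabla\psi\|^2+O(\gamma^2\|\nabla f\|^2+\gamma^3).
\end{aligned}
\end{equation}
For $q>3$, the drift of $\psi_+^q$ is
\begin{equation}\label{power}
q\psi_+^{q-1}\E\Delta+\tfrac12q(q-1)\psi_+^{q-2}\E\Delta^2+O\big(\gamma^3(\psi_++\gamma)^{q-3}\big).
\end{equation}
In particular, if $\langle\nabla f,\nabla\psi\rangle\ge c$ wherever $\psi>0$, this drift is at most
\begin{equation}\label{wall}
-c\gamma\psi_+^{q-1}+C\gamma^2(\psi_++\gamma)^{q-2}\le C\gamma^q .
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $n\ge1$. In each of the following cases there is a polynomial on $\R^n$ whose only critical point is a saddle point at the origin, and which has the stated property.
\begin{enumerate}[(i)]
\item Given $\beta_0<(n+3)/2$: PGD with constant step size $\gamma$ and $x_0=0$ stays in the unit ball for $\gamma^{-\beta_0}$ iterations, with probability tending to one as $\gamma\to0$.
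\item Given $2/(n+3)<\alpha\le1$: PGD with $\gamma_k=\bar\gamma(k+1)^{-\alpha}$ converges to the origin with positive probability, for every $\bar\gamma$ and $x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The main case.} Assume $n\ge2$, and in (ii) assume $\alpha\le1/2$. Take example (i) of \eqref{examples}, and put
\[
q=\frac{(m-1)(n-1)}2,\qquad\beta=2+\frac{q-2}{m+1}-\varepsilon q .
\]
Choose $m$ large and then $\varepsilon>0$ small, so that $q>3$ and $\beta$ exceeds $\beta_0$ or $1/\alpha$, respectively. This is possible because $(q-2)/(m+1)\to(n-1)/2$. Then choose an integer $d\ge\max\{m+2,2/\varepsilon\}$. With a small constant $r>0$, define
\[
\psi=t^2-(m-1)\|y\|^2,\qquad Z_\gamma=\gamma^{-\varepsilon q}\psi_+^q+\big(2\|y\|^2/r^2-1\big)_+^q .
\]
The function $\psi$ is a modification of $t^2-m\|y\|^2$. The latter is conserved by the gradient flow of $W=t^{2m}\|y\|^2$, as in the balancedness law of \cite{DHL}.

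Suppose $Z_\gamma(x)<1$. Then $\psi<\gamma^\varepsilon$ and $\|y\|<r$, so $t^2\le\gamma^\varepsilon+mr^2$. By \eqref{wall}, the second term of $Z_\gamma$ has drift at most $C\gamma^q\le C\gamma^\beta$.

For the first term, suppose $\psi>0$. Then $\|y\|\le|t|$, and direct computation gives $\langle\nabla f,\nabla\psi\rangle\ge4W-C_1t^{2d}$, with $C_1$ depending only on $m$ and $d$. If $t^2\le2\psi$, then $t^{2d}\le C\gamma^2$. Otherwise $W\ge t^{2m+2}/(2m)\ge C_1t^{2d}$, provided $r$ is small. In both cases
\[
\langle\nabla f,\nabla\psi\rangle\ge3W-C\gamma^2,\qquad\|\nabla f\|^2\le C(\|y\|^2+\gamma^2).
\]
Moreover $W\ge\psi^m\|y\|^2$, $\frac12\tr\nabla^2\psi=1-2q$, and $\|\nabla\psi\|^2=4\psi+4m(m-1)\|y\|^2$.

Put $\psi_0=C_2\gamma^{1/(m+1)}$ with $C_2$ large. For $\psi\ge\psi_0$, \eqref{mom} and \eqref{power} bound the drift of $\psi_+^q$ by
\[
q\psi^{q-1}\Big[-\gamma^2-3\gamma\psi^m\|y\|^2+\frac{C\gamma^2\|y\|^2}{\psi}+\frac{C\gamma^3}{\psi^2}\Big]\le-\gamma^2\psi^{q-1}.
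\]
Here the leading coefficient is $(1-2q)+2(q-1)=-1$. For $\psi<\psi_0$, including $\psi\le0$, they bound the drift by $C\gamma^2\psi_0^{q-2}$. So the drift of $\psi_+^q$ is always at most
\begin{equation}\label{drift}
-\gamma^2\psi_+^{q-1}+C\gamma^{2+(q-2)/(m+1)} .
\end{equation}
This gives \eqref{lyap} for the constant rule. Under the decreasing rule, the factor $\gamma_k^{-\varepsilon q}$ grows in one step by the ratio $1+O(1/k)=1+O(\gamma_k^2)$. This adds $O(\gamma^2\psi_+^q)$ to \eqref{drift}, which the negative term absorbs because $\psi<\gamma^\varepsilon$. So \eqref{lyap} holds again, and Lemma \ref{lem:trap} applies.

\emph{Part (i) for $n=1$.} Take $f=t^{2d+1}$ and $Z_\gamma=\gamma^{-\varepsilon}t^2$ with $d\ge2/\varepsilon$. Where $Z_\gamma<1$ we have $|f'|\le C\gamma^2$, so \eqref{lyap} holds with $\beta=2-\varepsilon$.

\emph{Part (ii) for $\alpha>1/2$.} This is the one-dimensional effect studied in \cite{P91,Kar}; we include the short argument. Take $0<\varepsilon<\alpha-1/2$, an integer $d\ge1/\varepsilon$, and $f=t^{2d+1}+\|y\|^2$. The sequence $y_k$ is almost surely bounded, since $\sum\gamma_k^2<\infty$.

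Let $R_k$ be the first coordinate of $\sum_{j\ge k}\gamma_j\xi_j$. Its variance is $O(k^{1-2\alpha})$. For large $k_0$, with positive probability, $t_{k_0}\in[1/3,2/3]$ and $|R_k|\le k^{-\varepsilon}$ for all $k\ge k_0$. On this event $u_k=t_k-R_k$ satisfies $u_{k+1}=u_k-(2d+1)\gamma_kt_k^{2d}$. If $k^{-\varepsilon}\le u_k\le1$, then $0\le t_k\le2u_k$ and
\[
u_k\ge u_{k+1}\ge u_k-C\gamma_ku_k^{2d}\ge k^{-\varepsilon}-k^{-2}\ge(k+1)^{-\varepsilon}.
\]
By induction the run is bounded, and Lemma \ref{lem:ben} finishes the proof.
\end{proof}

The saddle points above are degenerate to very high order. Our last result shows that a third-order saddle point already forces an exponent linear in $n$.

\begin{theorem}\label{thm:third}
Let $n\ge7$ and $f=t^3+t^2\|y\|^2+\|y\|^{2n}$. The origin is the only critical point of $f$, and it is not third-order critical. If $8/(n+2)<\alpha\le1$, then PGD with the decreasing rule converges to the origin with positive probability. There is also a point $x_0$ from which PGD with constant step size stays in the unit ball for $c\gamma^{-(n+2)/8}$ iterations with probability at least $1/2$, for all small $\gamma$.
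\end{theorem}

\begin{proof}
The equation $\nabla_yf=0$ forces $y=0$, and then $\partial_tf=0$ forces $t=0$. At the origin the Hessian vanishes and $\partial_t^3f=6$.

Put $s=\|y\|^2$, $\psi=s-2t^2$, $u=t/s$ and $q=(n-6)/2$. With a small constant $r>0$, define
\[
Z_\gamma=(\gamma^{1/4}/\psi)^q+(3u)^{2n}+(2s/r-1)_+^n\quad\text{if }\psi>0,
\]
and $Z_\gamma=\infty$ otherwise. Where $Z_\gamma<1$ we have $\gamma^{1/4}<\psi\le s<r$ and $|t|<s/3$. There $\psi=s(1-O(r))$ and $\|\nabla f\|=O(s)$. By \eqref{wall}, the third term has drift at most $C\gamma^n$.

For the first term, we compute
\[
\langle\nabla f,\nabla\psi\rangle=4ns^n-4t^2(s+3t)\le4ns^n,\qquad
\tfrac12\tr\nabla^2\psi=n-3,\qquad\|\nabla\psi\|^2=4\psi(1+O(r)).
\]
Since $|\Delta|\le C\gamma\ell\le\psi/2$, Taylor's formula and \eqref{mom} bound the drift of $\psi^{-q}$ by
\[
q\psi^{-q-1}\Big[4n\gamma s^n-\gamma^2\big(n-3-2(q+1)-O(r+\gamma^{1/2})\big)\Big]\le C\gamma .
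\]
Here we used $n-3-2(q+1)=1$ and $n\ge q+1$. So the first term has drift at most $C\gamma^{1+q/4}=C\gamma^{(n+2)/8}$.

For the second term, $\langle\nabla f,\nabla u\rangle=u\,(3t+2s-4t^2-4ns^{n-1})$, and the last factor is at least $s/2$. On the segment from $x$ to $x'$ we have $\|\nabla u\|\le C/s$ and $\|\nabla^2u\|\le C/s^2$, and $u$ changes by at most $\gamma^{1/2}$. So the drift of $u^{2n}$ is at most
\[
-n\gamma s\,u^{2n}+C\gamma^2s^{-2}\big(|u|+\gamma^{1/2}\big)^{2n-2}.
\]
As $\gamma/s^3\le\gamma^{1/4}$, this is negative when $u^2$ exceeds a large multiple of $\gamma^{1/4}$. Otherwise it is at most $C\gamma^{3/2+(n-1)/4}$.

Finally $Z_{\gamma_{k+1}}\le Z_{\gamma_k}$, so \eqref{lyap} holds with $\beta=(n+2)/8$ under both rules. Apply Lemma \ref{lem:trap}. For the constant rule, take $x_0=(0,y_0)$ with $\|y_0\|^2=r/4$, so that $Z_\gamma(x_0)\to0$.
\end{proof}

\end{document}
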